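\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\R}{\mb{R}}
\newcommand{\Sd}{\mb{S}}
\newcommand{\K}{\mb{K}}
\newcommand{\I}{\mb{I}}
\newcommand{\Rh}{\widehat{\mb{R}}}
\newcommand{\Sh}{\widehat{\mb{S}}}
\newcommand{\Kh}{\widehat{\mb{K}}}
\newcommand{\Dl}{\bm{\Delta}}
\newcommand{\Lm}{\bm{\Lambda}}
\newcommand{\Ps}{\bm{\Psi}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\PR}{P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sample Size Limits for Lag-Window Based\\ Model Selection for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

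\begin{document}
\maketitle

\begin{abstract}
The graphical LASSO of Jung, Hannak and G\"ortz learns the conditional independence graph of a Gaussian time series from a lag-window spectral estimate. Its guarantee asks for about $U^6s^2W^2/\rho^2$ samples, where $U$ bounds the condition number of the spectrum, $s$ is the number of edges, $W$ the correlation width and $\rho$ the minimum edge strength. We show that, for a window matched to the correlation width, the correct order is $U^2sW/\rho^2$ up to a logarithm. The lower bound holds for small $\rho$ and for all penalties and thresholds at once. We then show that the window alone forces the factor $U^2$. For graphs with at most $k(k+1)/2$ edges and small $\rho$, the best method that uses the sample autocorrelations up to lag $M\ge W$ needs order $U^2$ samples if and only if $M<kW$. No window of fixed length brings the order below $U$, and long windows attain this order.
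\end{abstract}

\section{Introduction}

Graphical model selection (GMS) for a $p$-dimensional stationary Gaussian time series asks for its conditional independence graph (CIG) \cite{Dahlhaus2000}, given $N$ consecutive samples. Jung, Hannak and G\"ortz \cite{JHG} compute a Blackman--Tukey (BT) estimate of the spectrum and pass it to a graphical LASSO (gLASSO). They recommend a lag window that covers the support $[-W,W]$ of the autocorrelation function (ACF). With their compatibility constant set to $1$, their sufficient sample size is then of order $U^6s^2W^2\rho^{-2}$, up to a logarithm. We determine how far this can be improved.

The regression schemes of \cite{JHBH,Jung} also start from a BT estimate. Later work gives error bounds for related estimators \cite{Fiecas,Tugnait,Deb}. The converse in \cite{HJG} follows the i.i.d.\ argument and explains neither the factor in $W$ nor the factor in $U$. For i.i.d.\ data, the sample covariance matrix allows GMS with a sample size that does not depend on $U$ at all \cite{Misra}. We know of no earlier lower bound for BT based GMS that grows with $U$.

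Our first contribution is the sample size of the gLASSO with the recommended window, which is of order $U^2sW\rho^{-2}$ up to a logarithm (Section~\ref{sec:glasso}). Our main contribution concerns \emph{all} methods that process a BT estimate, whatever their computational cost (Section~\ref{sec:all}). Their dependence on $U$ changes abruptly at a window length of about $\sqrt{2s}\,W$. Below this length every method needs order $U^2$ samples, although the true ACF vanishes at all discarded lags.

It is classical that sample autocorrelations beyond the order of a moving average improve parameter estimates \cite{Walker,Mentz}; see \cite{Boshnakov} for multivariate efficiency results. It is also known that untapered spectral estimates suffer from leakage \cite{Dahlhaus1988}. These two effects drive the bounds of Section~\ref{sec:all}. What we add are lower bounds for graph recovery by arbitrary methods, matching upper bounds in $U$, and the exact critical window length.

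\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\mb e_i$ for unit vectors. A function of $\theta\in[0,1)$ sampled at $\theta_f=(f-1)/F$, $f=1,\dots,F$, is written $g[f]$, and $\|g[\cdot]\|^2:=F^{-1}\sum_f|g[f]|^2$. For sequences of Hermitian matrices, $\|\mb X\|_1:=\sum_{i,l}\|X_{il}[\cdot]\|$, $\langle\mb X,\mb Y\rangle:=F^{-1}\sum_f\tr\{\mb X[f]\mb Y[f]\}$ and $\|\mb X\|_{\rm F}^2:=\langle\mb X,\mb X\rangle$. TV stands for total variation. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\section{Problem Formulation}

Let $\mb x[n]\in\mathbb R^p$ be a zero-mean stationary Gaussian process with ACF $\R[m]=\Ex\{\mb x[m]\mb x^T[0]\}$. Its spectral density matrix (SDM) is $\Sd(\theta)=\sum_m\R[m]e^{-j2\pi m\theta}$, and we put $\K=\Sd^{-1}$. Two distinct nodes $i,l$ are adjacent in the CIG exactly when $K_{il}\not\equiv0$ \cite{Dahlhaus2000}. Given integers $s,W\ge1$ and reals $U\ge 1$ and $0<\rho\le1$, let $\cM$ be the class of processes satisfying the next two assumptions.

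\begin{assumption}\label{a:eig}
We have $\I\preceq\Sd(\theta)\preceq U\I$ for all $\theta$, and the CIG has at most $s$ edges.
\end{assumption}

\begin{assumption}\label{a:width}
We have $\R[m]=\mb0$ for $|m|>W$, and $\|K_{il}\|_{L^2[0,1)}\ge\rho$ for every edge.
\end{assumption}

In \cite{JHG} edge strength is measured by the grid norm $\|K_{il}[\cdot]\|$. Bernstein's inequality gives $\|d\K/d\theta\|\le\|d\Sd/d\theta\|\le2\pi WU$ on $\cM$. Hence the two norms differ by at most $\rho/2$ once $F\ge4\pi WU/\rho$.

The sample ACF is $\Rh[m]=N^{-1}\sum_{n=1}^{N-m}\mb x[n+m]\mb x^T[n]$ for $m\ge0$, with $\Rh[-m]=\Rh^T[m]$. For a real even window $w$, the BT estimate is
\[
\Sh[f]=\sum_m w[m]\Rh[m]e^{-j2\pi m\theta_f}.
\]
An \emph{$M$-lag method} is any graph estimate that depends on the data only through $\Rh[0],\dots,\Rh[M]$. This covers every method based on a BT estimate whose window is supported in $[-M,M]$. Let $N_M$ be the least $N$ for which some $M$-lag method has error probability at most $1/3$ for every process in $\cM$.

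\emph{A building block.} All our lower bounds use one process. Let $k\ge2$, $\beta\in\{1,2\}$ and $4k^2\le V\le U/5$. Let $\mb L$ be the Laplacian of the path $1,\dots,k$, and put $\mb Q=(\beta\I+V\mb L)^{-1}$ and $\mb u=\mb e_1-\mb e_k$. Then
\[
\mb0\preceq\mb Q-\mb1\mb1^T/(\beta k)\preceq\mb L^+/V,
\]
where $\mb L^+$ is the pseudoinverse. We have $(\mb e_i-\mb e_l)^T\mb L^+(\mb e_i-\mb e_l)=|i-l|$, and averaging over $l$ gives $L^+_{ii}\le k$ by convexity. Therefore
\begin{equation}\label{eq:Q}
1/(4k)\le Q_{il}\le5/8\quad\text{for all }i,l,\qquad \mb u^T\mb Q\mb u\le k/V.
\end{equation}
Let $(y_1,\dots,y_k)$ be white Gaussian noise with covariance $\mb Q^{-1}$, and let $y_0$ be independent white Gaussian noise with variance $1/Q_{11}$. The \emph{block} is the process on the nodes $0,\dots,k$ given by
\begin{equation}\label{eq:block}
x_0[n]=\frac{y_1[n]+y_0[n]}{\sqrt2},\quad x_1[n]=\frac{y_1[n]-y_0[n]}{\sqrt2},\quad x_i[n]=y_i[n-(i-1)W]\quad(i\ge2).
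\end{equation}
Its ACF vanishes beyond lag $W$, because $\mb Q^{-1}$ is tridiagonal. The filter \eqref{eq:block} is unitary at each frequency, so the SDM has eigenvalues in $[1,U-1]$.

Suppose we replace $(y_1,\dots,y_k)$ by a process with inverse SDM $\widetilde\K$ and keep $y_0$. Then
\begin{equation}\label{eq:K01}
K_{01}=(\widetilde K_{11}-Q_{11})/2,
\end{equation}
and every other off-diagonal entry of $\K$ has modulus $|\widetilde K_{il}|$ or $|\widetilde K_{1l}|/\sqrt2$. So the CIG of the block is complete except for the pair $\{0,1\}$, and any change of $\widetilde K_{11}$ creates this edge. To reach dimension $p$, we always pad with independent white components of variance $2$.

\section{Sample Size of the Graphical LASSO}\label{sec:glasso}

The gLASSO of \cite{JHG} is
\begin{equation}\label{eq:glasso}
\Kh=\argmin_{\mb0\prec\mb X[f]\preceq\I}\ -\frac1F\sum_f\log\det\mb X[f]+\langle\Sh,\mb X\rangle+\lambda\|\mb X\|_1,
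\end{equation}
and it selects the pairs with $\|\widehat K_{il}[\cdot]\|\ge\eta$. The feasible set is bounded. The objective is strictly convex and diverges at singular matrices. Thus $\Kh$ exists and is unique even if $\Sh$ is indefinite. We write $\mb E=\Sh-\Sd$ and $\Dl=\Kh-\K$.

\subsection{A sufficient condition}

We combine two known devices. The first is the screening rule of \cite{Witten,Danaher}. Suppose $\|\widehat S_{il}[\cdot]\|\le\lambda$ whenever $i$ and $l$ lie in different cells of a partition of the nodes. Then $\Kh$ is block diagonal. Indeed, erasing the entries between cells preserves feasibility, does not decrease the determinants (Fischer's inequality), and does not increase the sum of the other two terms.

The second is a Frobenius norm analysis as in \cite{Rothman}, with strong convexity supplied by the spectral constraint as in \cite{Loh}. Since $\Sd-\Kh^{-1}=\Sd\Dl\Kh^{-1}$ and $\Sd,\Kh^{-1}\succeq\I$, first-order optimality of $\Kh$ against the feasible point $\K$ gives
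\begin{equation}\label{eq:basic}
\|\Dl\|_{\rm F}^2\le\langle\Sd-\Kh^{-1},\Dl\rangle\le-\langle\mb E,\Dl\rangle+\lambda(\|\K\|_1-\|\Kh\|_1).
\end{equation}

\begin{proposition}\label{p:upper}
Let $\mb x[n]$ have a summable ACF and satisfy Assumption~\ref{a:eig}, with $\|K_{il}[\cdot]\|\ge\rho$ on every edge. Let $w$ be supported in $[-M,M]$ with $w[0]=1$, where $M<N$ and $2M<F$. Put $\lambda=\rho/(6\sqrt s)$ and $\eta=\rho/2$, and let $0<\delta<1$. If
\[
\sum_m\big|1-w[m](1-|m|/N)\big|\,\|\R[m]\|_\infty\le\frac\lambda2
\quad\text{and}\quad
N\ge C\,\frac{U^2s\|w\|_2^2}{\rho^2}\log\frac{2p^2(M+1)}\delta,
\]
then the gLASSO errs with probability at most $\delta$.
\end{proposition}

\begin{proof}
The stacked data have covariance $\preceq U\I$. Each $\widehat R_{il}[m]$ is a quadratic form in them whose matrix $\mb B$ satisfies $\|\mb B\|_{\rm F}\le N^{-1/2}$ and $\|\mb B\|\le1/N$. By the Hanson--Wright inequality \cite{RV}, it deviates from its mean by more than $CU(\|\mb B\|_{\rm F}\sqrt t+\|\mb B\|t)$ with probability at most $2e^{-t}$. Take $t=\log(2p^2(M+1)/\delta)\le N$. A union bound and Parseval's identity show that, with probability at least $1-\delta$,
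\[
\max_{i,l}\|E_{il}[\cdot]\|\le\lambda/2+CU\|w\|_2\sqrt{t/N}\le\lambda.
\]
On this event, screening separates each isolated node of the CIG from all others. So we may restrict \eqref{eq:glasso} to the at most $2s$ remaining nodes. There the support $\mathcal S$ of $\K$, including the diagonal, has at most $4s$ entries. By \eqref{eq:basic},
\[
\|\Dl\|_{\rm F}^2\le2\lambda\sum_{(i,l)\in\mathcal S}\|\Delta_{il}[\cdot]\|\le4\lambda\sqrt s\,\|\Dl\|_{\rm F}.
\]
Each off-diagonal entry occurs twice in $\Dl$, so its norm is at most $2\sqrt{2s}\,\lambda<\rho/2$.
\end{proof}

On $\cM$ we use the window $w_0[m]=N/(N-|m|)$ for $|m|\le W$, and $w_0[m]=0$ otherwise. This is the indicator window recommended in \cite{JHG}, rescaled so that $\Sh$ is unbiased. Taking $F$ large, we obtain
\begin{equation}\label{eq:upper}
N_W\le C\,U^2sW\rho^{-2}\log(2pW).
\end{equation}

\subsection{A necessary condition}

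No tuning of the gLASSO removes any of the polynomial factors in \eqref{eq:upper}, even if the tuning may depend on the data and on the true graph.

\begin{proposition}\label{p:lowerglasso}
There are absolute constants $c_0,s_0>0$ with the following property. Fix $p\ge s\ge s_0$, $U\ge80$, $W$ and $F$, and use the window $w_0$. For every sufficiently large $N$ and every $\rho$ with
\[
N\le c_0\,U^2sW\rho^{-2},
\]
there is a process in $\cM$ such that, with probability at least $1/2$, no pair $(\lambda,\eta)$ yields the true CIG. Its edges also have grid norm at least $\rho$.
\end{proposition}

\begin{proof}
Put $\sigma=U\sqrt{W/N}$, so that $\rho\le\sqrt{c_0s}\,\sigma\to0$. Terms $O_P(\cdot)$ refer to $N\to\infty$ and may depend on the fixed parameters. The process consists of padding and three independent parts:
\begin{itemize}
\item[(i)] A white pair $q,q'$ with $K_{qq}=K_{q'q'}=1/2$ and $K_{qq'}=\rho$.
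\item[(ii)] A white process on two nodes $a,a'$ and $t=\lfloor\sqrt s/2\rfloor$ further nodes. The diagonal of $\K$ is $1/2$, and $K_{aa'}=0$. The entries joining $a$ or $a'$ to a further node are $1/(10\sqrt t)$, and those joining two further nodes are $1/(10t)$. The eigenvalues of this matrix lie in $[1/4,3/4]$.
\item[(iii)] $J=\lfloor s/6\rfloor$ blocks with $k=2$, $\beta=1$ and $V=U/5$.
\end{itemize}
For large $s_0$ and $N$ this process lies in $\cM$, and all $|K_{il}|$ are constant in $\theta$. The matrix $\K(\theta)$ has the eigenvalue $1$ once per block, with eigenvector $(1/2,1/2,e^{-j2\pi W\theta}/\sqrt2)^T$. Let these vectors be the $J$ columns of $\Ps(\theta)$. All other eigenvalues are at most $3/4$.

\emph{Linearization.} If $\lambda\ge\lambda_0:=\max_{l\ne q}\|\widehat S_{ql}[\cdot]\|$, screening gives $\widehat K_{qq'}=0$, and no threshold works. The estimates below are uniform over the remaining range $0\le\lambda<\lambda_0=O_P(N^{-1/2})$. The optimality conditions of \eqref{eq:glasso} read
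\[
\Kh^{-1}=\Sd+\mb E+\lambda\mb Z+\Lm,\qquad\Lm\succeq\mb0,\qquad\Lm\Kh=\Lm,
\]
where $\|Z_{il}[\cdot]\|\le1$, and $Z_{il}=\widehat K_{il}/\|\widehat K_{il}[\cdot]\|$ whenever $\widehat K_{il}\ne0$.

By \eqref{eq:basic}, $\|\Dl\|_{\rm F}\le\|\mb E\|_{\rm F}+p\lambda$. So $\Dl$ and $\Lm$ are $O_P(N^{-1/2})$, and $\Lm(\I-\K)=\Lm\Dl=O_P(1/N)$. The spectral gap of $\K$ now gives $\Lm=\Ps\widetilde\Lm\Ps^H+O_P(1/N)$, where in this proof $\widetilde{\mb X}:=\Ps^H\mb X\Ps$. From $\Dl=-\K(\mb E+\lambda\mb Z+\Lm)\Kh$ we obtain
\begin{equation}\label{eq:lin}
\Dl=-\K\mb E\K-\lambda\K\mb Z\K-\Ps\widetilde\Lm\Ps^H+O_P(1/N).
\end{equation}

For fixed vectors $\mb v,\mb v'$ of norm at most one, $\mb v^H\mb E[f]\mb v'$ is a centered quadratic form in the data. Its matrix has Frobenius norm at most $\|w_0\|_2/\sqrt N$, so
\begin{equation}\label{eq:var}
\Ex|\mb v^H\mb E[f]\mb v'|^2\le C\sigma^2.
\end{equation}
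Consider the norms of $(\K\mb E\K)_{qq'}$ and $(\K\mb E\K)_{aa'}$, and the average over the blocks of the norm of $(\K\mb E\K)_{01}$. By Markov's inequality, these three numbers and all $O_P(1/N)$ remainders are at most $C\sigma$ with probability at least $0.9$. We work on this event.

\emph{Large penalties.} In part (i), \eqref{eq:lin} gives
\begin{equation}\label{eq:true}
\|\widehat K_{qq'}[\cdot]\|\le\rho+\lambda+C\sigma.
\end{equation}
In part (ii), all entries of $\mb Z$ except those at $\{a,a'\}$ equal $1+O_P(N^{-1/2})$. Up to such an error, $(\K\mb Z\K)_{aa'}$ has norm at least $(1/2+\sqrt t/10)^2-1/2$. The non-edge $\{a,a'\}$ therefore satisfies
\begin{equation}\label{eq:false1}
\|\widehat K_{aa'}[\cdot]\|\ge c\sqrt s\,\lambda-C\sigma.
\end{equation}

\emph{Small penalties.} The constraint $\Kh\preceq\I$ gives $\widetilde\Dl\preceq\mb0$. By \eqref{eq:lin}, $\widetilde\Lm\succeq-\widetilde{\mb E}-\lambda\widetilde{\mb Z}-O_P(1/N)$. We take the trace against the projector onto the negative eigenspace of $\widetilde{\mb E}[f]$ and use $\widetilde\Lm\succeq\mb0$. With $(\cdot)_-$ denoting the negative part, this gives
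\[
\tr\widetilde\Lm[f]\ge\tr\widetilde{\mb E}[f]_--\lambda\sqrt J\,\|\widetilde{\mb Z}[f]\|_{\rm F}-O_P(1/N).
\]
The average of $\|\widetilde{\mb Z}[f]\|_{\rm F}$ over $f$ is at most $3J$. The $(0,1)$ entry of $\Ps\widetilde\Lm\Ps^H$ in block $h$ is $\widetilde\Lambda_{hh}/4$. Averaging \eqref{eq:lin} over frequencies and blocks, we find a block whose non-edge satisfies
\begin{equation}\label{eq:false2}
\|\widehat K_{01}[\cdot]\|\ge\tau/4-C\sqrt s\,\lambda-C\sigma,\qquad\tau:=\frac1{FJ}\sum_f\tr\widetilde{\mb E}[f]_-.
\end{equation}

\emph{Size of $\tau$.} By the central limit theorem for finitely dependent sequences, the matrices $\widetilde{\mb E}[f]/\sigma$ converge jointly in law to centered Gaussian Hermitian matrices $\mb Y[f]$. The blocks are independent and sign symmetric. So for fixed $f$ the entries of $\mb Y[f]$ on and above the diagonal are independent. Their variances are at most $C$ by \eqref{eq:var}.

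An off-diagonal entry of $\widetilde{\mb E}[f]$ combines sample cross-correlations between $y_1,y_2$ of one block and $y_1,y_2$ of another, with coefficients of modulus at least $1/2$. Terms with different lags in the time axis of $y$ are uncorrelated. For each such lag in $(W,2W]$, only the pair $(y_1,y_2)$ falls in the window, and its variance is asymptotically $(1+V)^2/N$. So the off-diagonal entries of $\mb Y[f]$ have variance at least $1/100$.

It follows that $\Ex\tr\mb Y[f]^2\ge cJ^2$ and $\Ex\tr\mb Y[f]^4\le CJ^3$. H\"older's inequality and symmetry give $\Ex\tr\mb Y[f]_-\ge cJ^{3/2}$. The map $\mb Y\mapsto\tr\mb Y_-$ is $\sqrt J$-Lipschitz in Frobenius norm, so the Gaussian Poincar\'e inequality bounds its variance by $CJ$. Both bounds survive averaging over $f$. By Chebyshev's inequality, $\tau\ge c\sqrt s\,\sigma$ with probability at least $0.9$ for large $s_0$ and $N$.

\emph{Conclusion.} A threshold can succeed only if the non-edges in \eqref{eq:false1} and \eqref{eq:false2} are weaker than the edge in \eqref{eq:true}. The first comparison forces $\sqrt s\,\lambda\le C(\rho+\sigma)$. The second then forces $\sqrt s\,\sigma\le C(\rho+\sigma)$. This contradicts $\rho\le\sqrt{c_0s}\,\sigma$ when $s_0$ is large and $c_0$ is small.
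\end{proof}

The step for small penalties uses a process whose inverse SDM touches the constraint $\mb X[f]\preceq\I$, as the assumptions of \cite{JHG} allow. The bounds of the next section do not depend on this constraint or on any other feature of the algorithm.

\section{Limits for All Lag-Window Methods}\label{sec:all}

\subsection{Gaussian approximation}

To cover arbitrary methods we need a central limit theorem in TV distance. Results of this kind are known for Gaussian polynomials \cite{NNP}. We prove the version we use.

\begin{lemma}\label{l:clt}
Fix $p$ and $\ell$. Consider a sequence of zero-mean stationary Gaussian processes $\mb z[n]\in\mathbb R^p$ whose ACFs $\R_z$ vanish beyond lag $\ell$ and converge to the ACF of standard white noise. Observe them at $N\to\infty$ consecutive times. Let $\mb b$ collect the first $\ell$ and last $\ell$ samples, and put $\mb G[m]=\sqrt N(\Rh_z[m]-\R_z[m])$ for $0\le m\le\ell$. Then $(\mb b,\mb G)$ converges in TV distance to a pair with independent centered Gaussian entries, apart from the symmetry of $\mb G[0]$. Their variance is $2$ on the diagonal of $\mb G[0]$ and $1$ elsewhere.
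\end{lemma}

\begin{proof}
Let $\mb g$ list the free entries of $\mb G$, with the diagonal of $\mb G[0]$ divided by $\sqrt2$. The stacked sample $\mb z$ has a covariance $\bm\Gamma$ with $\|\bm\Gamma-\I\|\to0$. For any vector $\mb t$,
\[
\mb t^T\mb g=\mb z^T\mb A\mb z-\tr\{\mb A\bm\Gamma\}+O(\|\mb t\|/\sqrt N),
\]
where $\mb A$ is symmetric, $\|\mb A\|\le C\|\mb t\|/\sqrt N$ and $2\|\mb A\|_{\rm F}^2=(1+o(1))\|\mb t\|^2$ uniformly in $\mb t$. Constants here depend on $p$ and $\ell$.

Condition on a value of $\mb b$. Then $\mb z$ has a mean of bounded norm, and its covariance changes by a matrix of bounded rank and norm. Hence $\mb t^T\mb g$ equals $\sum_ia_i(\xi_i^2-1)$ plus an affine function of the $\xi_i$ that tends to zero in mean square. Here the $\xi_i$ are i.i.d.\ standard normal, $\max|a_i|\le C\|\mb t\|/\sqrt N$ and $2\sum a_i^2=(1+o(1))\|\mb t\|^2$. So the conditional characteristic function tends to $e^{-\|\mb t\|^2/2}$. Its modulus is at most
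\[
\prod_i(1+4a_i^2)^{-1/4}\le(1+C\|\mb t\|^2/N)^{-cN},
\]
by concavity of the logarithm. The right side decreases in $N$ and is integrable for large $N$. By Fourier inversion, the conditional density of $\mb g$ converges pointwise. So does the density of $\mb b$, and Scheff\'e's lemma finishes the proof.
\end{proof}

\subsection{Short windows}

\begin{proposition}\label{p:short}
Let $k\ge2$, $M<kW$ and $J:=\lfloor\min\{p/(k+1),\,2s/(k(k+1))\}\rfloor\ge1$. There is $\rho_0=\rho_0(p,s,k,W)>0$ such that, for all $\rho\le\rho_0$ and $U\ge20k^2$,
\[
N_M\ge10^{-5}\,\frac{U^2\log(1+J)}{k^6\rho^2}.
\]
\end{proposition}

\begin{proof}
Otherwise there is a sequence of triples $(\rho,U,N)$ with $\rho\to0$ and $N$ below the stated bound, for each of which some $M$-lag method succeeds.

\emph{Hypotheses.} Under hypothesis $0$, the process consists of $J$ independent blocks with $\beta=2$ and $V=U/5$, and padding. Under hypothesis $h\in\{1,\dots,J\}$, we change block $h$ by setting
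\[
\Ex\{y_1[n+kW]\,y_k[n]\}=\epsilon:=25k^2\rho.
\]
This changes the SDM by a matrix of norm $\epsilon$. Because $x_k$ is delayed by $(k-1)W$, it changes the ACF of $\mb x$ only at the lags $\pm W$. By \eqref{eq:K01},
\[
K_{01}(\theta)=-\epsilon\,Q_{11}Q_{1k}\cos(2\pi kW\theta)+O(\epsilon^2),
\]
uniformly in $U$. By \eqref{eq:Q}, its $L^2$ norm is at least $\epsilon/(16\sqrt2k^2)-O(\epsilon^2)\ge\rho$. The other edges have strength at least $c/k$. So all hypotheses eventually lie in $\cM$, and each alternative has a CIG different from that of hypothesis $0$.

A successful method therefore forces a TV distance of at least $1/3$ between the law of $(\Rh[0],\dots,\Rh[M])$ under hypothesis $0$ and its average law under the alternatives. We show that this distance is at most $1/4+o(1)$.

\emph{Whitening.} Let $\mb y[n]\in\mathbb R^p$ collect all variables $y_i$ and the padding. Let $\Sg\succeq\I$ be its covariance under hypothesis $0$, and put $\mb z=\Sg^{-1/2}\mb y$. The data are a function of $\mb z$ at the $N'=N+(k-1)W$ times $1-(k-1)W,\dots,N$. Under every hypothesis the ACF of $\mb z$ is within $\epsilon$ of that of standard white noise. If $N$ is bounded along a subsequence, the TV distance tends to zero along it. So let $N\to\infty$, and apply Lemma~\ref{l:clt} to these $N'$ samples with $\ell=3kW$.

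\emph{What the method sees.} After undoing the rotation of $(x_0,x_1)$, each entry of $N\Rh[m]$ is an entry of $N'\Rh_y$ at a shifted lag, minus some products. Each of these products involves one of the first or last $(k-1)W$ times, and its lag is less than $2kW$. It is therefore a function of $\mb b$. So $(\Rh[0],\dots,\Rh[M])$ is a fixed function of $\mb b$ and of
\[
\Rh_y[m]=\R_y[m]+\Sg^{1/2}\mb G[m]\Sg^{1/2}/\sqrt{N'},\qquad0\le m\le\ell.
\]
Within each block, the entries $(1,1)$, $(k,k)$ and $(k,1)$ of $\Rh_y[kW]$ correspond to the lags $kW$, $kW$ and $(2k-1)W$ of $\mb x$. These exceed $M$, so the function ignores the three entries.

Under hypothesis $h$, we may thus replace the mean $\epsilon\,\mb e_1\mb e_k^T$ at lag $kW$ by $-\epsilon\,\mb u\mb u^T$, which differs from it only in those entries. The statistic is then the function used under hypothesis $0$, evaluated at $(\mb b,\mb G+\bm\mu_h)$. The shift $\bm\mu_h$ equals $-\sqrt{N'}\epsilon\,\mb Q^{1/2}\mb u\mb u^T\mb Q^{1/2}$ in block $h$ at lag $kW$, and is zero elsewhere.

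The shifts are mutually orthogonal. By \eqref{eq:Q}, their common squared norm eventually satisfies
\[
\mu^2=N'\epsilon^2(\mb u^T\mb Q\mb u)^2\le N'(125k^3\rho/U)^2\le\tfrac14\log(1+J)\le\log(1+J/4).
\]
In the Gaussian limit of Lemma~\ref{l:clt}, the $\chi^2$ divergence of the uniform mixture of shifts from the unshifted law is $(e^{\mu^2}-1)/J\le1/4$. Hence the TV distance is at most $1/4+o(1)$.
\end{proof}

\subsection{Windows of any fixed length}

A second obstruction comes from the ends of the record.

\begin{proposition}\label{p:any}
Let $p,s\ge3$. For every $M$ there is $\rho_0=\rho_0(p,M)>0$ such that $N_M\ge10^{-5}\,U/\rho$ for all $\rho\le\rho_0$ and $U\ge80$.
\end{proposition}

\begin{proof}
As before, suppose a method succeeds along a sequence with $\rho\to0$ and $N<10^{-5}U/\rho$. Put $\epsilon=130\rho$ and $V=16\max\{1,N\epsilon\}\le U/5$. Hypothesis $h=0$ is one padded block with $k=2$, $\beta=2$ and delay $1$ in place of $W$. Hypothesis $h=1$ adds $\epsilon$ to the variance of $y_2$. By \eqref{eq:Q} and \eqref{eq:K01}, this creates an edge with $|K_{01}|\ge\epsilon/128-O(\epsilon^2)\ge\rho$. Both processes eventually lie in $\cM$. We define $\Sg$ and $\mb z$ as before and may again assume $N\to\infty$. Then $V=o(N)$.

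The data consist of three independent pieces: the samples $\mb y[1],\dots,\mb y[N']$ with $N'=N-1$, the number $\alpha=y_2[0]$, and $\mb y[N]$ without its component $y_2$. Let $\mb d$ be $\Sg^{-1/2}$ times this last vector, with zero in place of $y_2[N]$. Let $\mb c$ be the column of $\Sg^{-1/2}$ belonging to $y_2$. The matrices $\Rh[0],\dots,\Rh[M]$ are a fixed function of the lag products $\mb C[0],\dots,\mb C[M+1]$ of the sequence $\alpha\mb c,\mb z[1],\dots,\mb z[N'],\mb d$. With $\mb G$ formed from $\mb z[1],\dots,\mb z[N']$ and $\ell=M+1$, these are
\begin{align*}
\mb C[0]&=N'\I+(\alpha^2+hN'\epsilon)\,\mb c\mb c^T+\mb d\mb d^T+\sqrt{N'}\,\mb G[0],\\
\mb C[m]&=\sqrt{N'}\,\mb G[m]+\alpha\,\mb z[m]\mb c^T+\mb d\,\mb z^T[N-m],\qquad1\le m\le\ell.
\end{align*}
We make three changes, each costing $o(1)$ in TV distance. First, we replace $(\mb b,\mb G)$ by its Gaussian limit. Second, we drop the last two terms of $\mb C[m]$. They are now independent of $\mb G$ and have size $O_P(\sqrt V)=o_P(\sqrt N)$. Third, we give $(\alpha,\mb d)$ its law under hypothesis $0$.

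The hypotheses now differ only through $\alpha^2$ versus $\alpha^2+N'\epsilon$, where $\alpha\sim\mathcal N(0,2+V)$. Since $\alpha^2$ has a decreasing density, their TV distance is
\[
\PR\{\alpha^2\le N'\epsilon\}\le\sqrt{N\epsilon/V}\le1/4.
\]
This contradicts the success of the method.
\end{proof}

\subsection{Long windows}

The next result shows that the condition $M<kW$ in Proposition~\ref{p:short} cannot be weakened, and that the order $U$ in Proposition~\ref{p:any} is attained.

\begin{proposition}\label{p:long}
Let $r=\lfloor M/W\rfloor\ge1$. There is $C=C(p,M,\rho)$ such that, for all $U\ge1$:
\begin{itemize}
\item[(a)] if $r\ge\min\{s+1,p-1\}$, then $N_M\le CU$;
\item[(b)] if $r(r+1)/2\ge s$, then $N_M\le CU^{3/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
In this proof, constants may depend on $p$, $M$ and $\rho$, but not on $U$. We take $N\ge U$.

\emph{The method.} Let $\mathcal A$ be the space of filters $\mb a(\theta)=\sum_{l=0}^{M-W}\mb a_le^{-j2\pi l\theta}$ with row vectors $\mb a_l\in\mathbb C^{1\times p}$. Put $\|\mb a\|_S^2=\int_0^1\mb a\Sd\mb a^Hd\theta$, which is at least $\sum_l\|\mb a_l\|^2$. Call a process in $\cM$, with ACF $\R$ and SDM $\Sd$, \emph{admissible} if
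\begin{equation}\label{eq:adm}
\Big\|\sum_l\mb a_l(\Rh-\R)[m-l]\Big\|\le\varepsilon\|\mb a\|_S\quad\text{for all }\mb a\in\mathcal A,\ -W\le m\le M,
\end{equation}
where $\varepsilon=C_1\sqrt{U/N}$. Only lags in $[-M,M]$ occur here. The method outputs the first graph, in a fixed order, that is the CIG of an admissible process. If there is none, it outputs the empty graph.

\emph{The true process is admissible.} Let $\|\mb a\|_S=1$, so that $v[n]=\sum_l\mb a_l\mb x[n-l]$ has unit variance. The vector in \eqref{eq:adm} is the centered average of $v[n+m]\mb x^T[n]$ over $1\le n\le N$, up to boundedly many end terms of root mean square at most $CU/N$. The summands of the average have a bounded range of dependence and second moment at most $CU$. So the vector has second moment at most $CU/N$. Sum this over $m$ and over an orthonormal basis of $(\mathcal A,\|\cdot\|_S)$. By the Markov and Cauchy--Schwarz inequalities, \eqref{eq:adm} holds with probability at least $2/3$ for a suitable $C_1$.

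It remains to show that two admissible processes, with SDMs $\Sd$ and $\Sd'$, have the same CIG. Put $\mb D=\Sd'-\Sd$ and $\K'=(\Sd')^{-1}$.

\emph{Filtered differences.} For $\mb a\in\mathcal A$, let $\kappa=\max_\theta\|\mb a(\theta)\mb D(\theta)\|$. The Fourier coefficients of $\mb a\mb D$ lie at the lags $-W,\dots,M$, so \eqref{eq:adm} gives $\kappa\le C\varepsilon(\|\mb a\|_S+\|\mb a\|_{S'})$. Also $\|\mb a\|_{S'}^2\le\|\mb a\|_S^2+\kappa\|\mb a\|_S$, and hence $\|\mb a\|_{S'}\le\|\mb a\|_S+\kappa$. For small $\varepsilon$ we conclude that
\begin{equation}\label{eq:filt}
\max_\theta\|\mb a(\theta)\mb D(\theta)\|\le C\varepsilon\|\mb a\|_S.
\end{equation}

\emph{Sparse vectors at one frequency.} Let $\mathcal T$ be a set of at most $r$ nodes. The principal submatrix $\Sd_{\mathcal{TT}}$ is a positive definite trigonometric polynomial of degree at most $W$. By the matrix Fej\'er--Riesz theorem \cite{DR}, it equals $\bm\Phi\bm\Phi^H$ for a square matrix polynomial $\bm\Phi$ of degree at most $W$ in $\zeta=e^{-j2\pi\theta}$.

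The adjugate $(\det\bm\Phi)\bm\Phi^{-1}$ has degree at most $(r-1)W\le M-W$. So its rows, extended by zeros, belong to $\mathcal A$. Each of them has $\|\mb a\|_S=\|\det\bm\Phi\|_{L^2}$. Writing $\mb D_{\mathcal T}$ for the rows of $\mb D$ in $\mathcal T$, we get from \eqref{eq:filt}
\[
\|\bm\Phi^{-1}(\theta)\mb D_{\mathcal T}(\theta)\|\le C\varepsilon\,\frac{\|\det\bm\Phi\|_{L^2}}{|\det\bm\Phi(\theta)|}.
\]
The polynomial $\det\bm\Phi$ has at most $M$ roots. If $\zeta$ is at distance at least $\gamma$ from all of them, factorization bounds the last ratio by $(1+2/\gamma)^M$. This excludes a set of $\theta$ of measure at most $M\gamma$. Take $\gamma=\rho^2/(2^{p+1}M)$ and let $\mathcal T$ vary. Outside a set $\Theta$ of measure at most $\rho^2/2$, we obtain
\begin{equation}\label{eq:sparse}
\|\mb D(\theta)\mb v\|\le C\varepsilon\,(\mb v^H\Sd(\theta)\mb v)^{1/2}\quad\text{for all }\mb v\text{ with at most }r\text{ nonzero entries.}
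\end{equation}
Since $\K-\K'=\K'\mb D\K$, we have $\|(\K-\K')\mb v\|\le\|\mb D\K\mb v\|$ for every $\mb v$. On $\Theta$ we use $\|\K-\K'\|\le1$.

\emph{Proof of (a).} Suppose the graphs differ. By symmetry, let $\{i,l\}$ be an edge for $\Sd'$ but not for $\Sd$. The vector $\mb v=\K\mb e_i$ has at most $\min\{s+1,p-1\}\le r$ nonzero entries, and $\mb v^H\Sd\mb v=K_{ii}\le1$. By \eqref{eq:sparse}, $|K'_{il}|\le C\varepsilon$ outside $\Theta$. Hence
\[
\rho^2\le\|K'_{il}\|_{L^2}^2\le\rho^2/2+C\varepsilon^2,
\]
which is false once $N/U$ exceeds a constant.

\emph{Proof of (b).} Let $\mathcal H$ be the set of nodes of degree at least $r$ in one of the graphs. Since $r|\mathcal H|\le2s\le r(r+1)$, either $|\mathcal H|\le r$, or the graph is a clique on $r+1$ nodes with all other nodes isolated. If both graphs are such cliques and they differ, some edge for $\Sd'$ has an endpoint $i$ that is isolated for $\Sd$. The argument for (a) then applies. So we may assume that $|\mathcal H|\le r$ for the graph of $\Sd$. Let $\mathcal L$ be the complement of $\mathcal H$.

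Fix $\theta\notin\Theta$ and a unit vector $\mb v$, and put $\omega=U^{-1/2}$. Define $\mb g$, supported on $\mathcal L$, by $(\K_{\mathcal{LL}}+\omega\I)\mb g_{\mathcal L}=(\K\mb v)_{\mathcal L}$. Then
\[
\K\mb v=\K\mb g+\omega\mb g+\mb h,
\]
with $\mb h$ supported on $\mathcal H$. Moreover,
\[
\mb g^H\K\mb g+\omega\|\mb g\|^2=\mb g^H\K\mb v\le(\mb g^H\K\mb g)^{1/2},
\]
so $\mb g^H\K\mb g\le1$ and $\|\mb g\|\le U^{1/4}$. The triangle inequality gives
\[
(\mb h^H\Sd\mb h)^{1/2}\le2+\sqrt U\omega\|\mb g\|\le3U^{1/4}.
\]
We apply \eqref{eq:sparse} to $\mb h$, and to $\K\mb e_i$ and $\omega\mb e_i$ for $i\in\mathcal L$. The last two vectors have at most $r$ nonzero entries, and their quadratic forms in $\Sd$ are at most $1$. This yields $\|\mb D\K\mb v\|\le C\varepsilon U^{1/4}$. Therefore
\[
\|K_{il}-K'_{il}\|_{L^2}^2\le\rho^2/2+CU^{3/2}/N\quad\text{for all }i,l.
\]
Once $N/U^{3/2}$ exceeds a constant, this is less than $\rho^2$ and the graphs agree.
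\end{proof}

\emph{The main result.} Combining \eqref{eq:upper} with Propositions~\ref{p:short}--\ref{p:long} gives the following theorem.

\begin{theorem}\label{t:main}
Fix $k\ge2$, $s=k(k+1)/2$, $p\ge k+1$ and $M\ge W\ge1$. For every sufficiently small fixed $\rho>0$, as $U\to\infty$:
\begin{itemize}
\item[(a)] if $M<kW$, then $N_M=\Theta(U^2)$, and the gLASSO attains this order;
\item[(b)] if $M\ge kW$, then $N_M=O(U^{3/2})$ and $N_M=\Omega(U)$;
\item[(c)] if $M\ge\min\{s+1,p-1\}\,W$, then $N_M=\Theta(U)$.
\end{itemize}
\end{theorem}

For unrestricted graphs on $p\ge3$ nodes we have $k=p-1$, and the theorem covers every $M\ge W$. The order is $U^2$ for $M<(p-1)W$, and $U$ from that lag on. For $k(k+1)/2\le s<(k+1)(k+2)/2$ and $p\ge k+1$, the same propositions place the end of the quadratic regime between $kW$ and $(k+1)W$. So the exponent $6$ of $U$ in \cite{JHG} can be lowered to $2$, and no algorithm can lower it further until the recommended window is lengthened by a factor of about $\sqrt{2s}$.

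\section{Example and Scope}

Take $p=s=3$ and $W=1$. By Theorem~\ref{t:main}, deciding the graph from $\Rh[0]$ and $\Rh[1]$ takes order $U^2$ samples. Adding $\Rh[2]$, whose mean is zero for every process in $\cM$, reduces the order to $U$.

The block shows why. The extra edge is carried by the mean $\epsilon$ of $y_1[n+2]y_2[n]$. The average of this product is visible at lag $1$ and fluctuates at order $U/\sqrt N$. Lag $2$ makes $y_1[n+2](y_1[n]+y_2[n])$ available. It has the same mean, but its average fluctuates only at order $\sqrt{U/N}$. With the raw data one can work with $y_1+y_2$ alone, whose law does not depend on $U$. The dependence on $U$ for this pair of processes is therefore due entirely to the BT step.

Our results have three limitations. First, for $kW\le M<\min\{s+1,p-1\}W$ we only locate the exponent of $U$ between $1$ and $3/2$. Second, the lower bounds concern windows of finite support, with $M$ fixed as $U$ grows. Third, they hold for $\rho$ below a level that depends on $p$ and that we have not made explicit. This is enough to limit every guarantee that, like the one in \cite{JHG}, is claimed for all parameter values. It does not settle the sample size when $p$ grows at a fixed edge strength.

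\end{document}
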